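# Optimal use of the common treatment arm in external comparator analyses with slowly converging nuisance estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An index trial and an external study can be compared directly, or through a treatment they have in common. Ung et al. (2026) showed that when both comparisons are valid and the nuisance functions are estimated quickly enough, the direct one is more efficient, by an explicit amount. We remove the requirement of fast convergence and optimize over all estimators. Given mean-square accuracy bounds for the participation, treatment, outcome and effect models, we determine the smallest attainable sum of worst-case squared bias and worst-case variance, including its leading constant. An augmented weighting estimator that gives the common arm a covariate-dependent coefficient attains this value. The original efficiency ordering is one case of the result. With two randomized trials the ordering reverses at an explicit threshold, and an intermediate coefficient can improve on both comparisons. With observational external data, a negative coefficient can give a faster rate than either, including $\sqrt n$-consistency where both fail to achieve it. We also obtain the minimax rate for mean squared error, and its exact constant in the variance-dominated and bias-dominated cases.

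**Key words:** external comparators; transportability; structure-agnostic estimation; multiple robustness; minimax risk

## 1 INTRODUCTION

Treatments studied in different populations can be compared under either of two assumptions. If conditional outcome means are transportable, only the two arms of interest are needed. If conditional effects are transportable, the comparison passes through an arm common to both studies. Ung et al. [1] derived augmented weighting estimators $\widehat\psi$ and $\widehat\phi$ for the two strategies and established their robustness and asymptotic normality (their Theorems 3 and 4). Their Theorem 5 states that, when both strategies are valid, the asymptotic variances are $V_\Psi$ and $V_\Psi+V_\Delta$ with $V_\Delta>0$. On that account the common arm only adds noise.

This conclusion requires nuisance errors to be negligible at the $n^{-1/2}$ scale. Consider the psoriasis trials analyzed in [1], in which etanercept and placebo were each compared with ustekinumab. Response may depend on patient history in a complicated way, while the difference between two treatments is easier to learn. The common arm then helps to measure the bias left by an imperfect outcome model. How much weight it should receive depends on which nuisance models are accurate.

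In this paper, we answer that question for bounded outcomes. Let $\varepsilon_p,\varepsilon_e,\varepsilon_g,\varepsilon_\tau$ bound the errors of the participation model, the external treatment model, the outcome model for the comparator, and the model for its conditional effect. We find the exact asymptotic risk of the best estimator. Its bias has order
$$
\rho_n=\varepsilon_g\min(\varepsilon_p,\varepsilon_e)+\min(\varepsilon_g,\varepsilon_\tau)\max(\varepsilon_p,\varepsilon_e).\tag{1}
$$
This can be polynomially smaller than the usual product $\varepsilon_g(\varepsilon_p+\varepsilon_e)$, and smaller than the bias of both estimators in [1].

We use the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman [2], in which only the accuracy of the fitted functions is known. Jin and Syrgkanis [3] showed that the product rate is optimal in order for the average treatment effect in this framework. Later work studies admissibility [4] and gains from knowing more about the learners [5]. Minimax rates for transportation under smoothness appear in [6], and efficiency bounds under shared conditional means in [7, 8]. Other work combines estimators when an identifying assumption may be false [9, 10], whereas here every identifying assumption holds. To our knowledge, neither the rate (1) nor the exact constants below follow from these results.

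Several of our tools are established ones. The duality between bias and variance is due to Donoho [11] and Low [12]; see [13] for its use with approximate moment conditions. Lower bounds from rapidly varying nuisance functions go back to Robins and Ritov [14]. Our version uses purification [15] to turn nuisance error into an omitted covariate, whose bias has the product form studied in [16].

## 2 SAMPLING AND DATA STRUCTURE

### 2.1 Sampling

We observe independent random samples of sizes $n_1$ and $n_0$ from the index population ($S=1$) and the external population ($S=0$). Put $n=n_1+n_0$ and $\zeta=n_1/n$.

### 2.2 Data structure

Each record contains covariates $X$ in a standard Borel space, a treatment $A$, and an outcome $Y\in[-1,1]$. In the index trial, $X\sim F$ and $A\in\{0,1\}$ is assigned with known probabilities $e_{1,a}(X)$. In the external data, $X\sim Q$, $A\in\{0,2\}$, and $e(X)=\Pr[A=2\mid X,S=0]$ may be unknown. The ratio $r=dF/dQ$ is the odds of index participation multiplied by $n_0/n_1$. We write $P$ for the pair of sampling laws and $g_{s,a}(X)=\mathrm E[Y\mid X,S=s,A=a]$.

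## 3 IDENTIFICATION

### 3.1 Causal estimand and identifiability conditions

The estimand is $\theta=\mathrm E[Y^{1}-Y^{2}\mid S=1]$. We work under the identifying conditions of Theorem 5 in [1].

**(A1)** *Consistency.* $Y=Y^A$, and study participation affects the outcome only through treatment.

**(A2)** *Exchangeability over treatment.* Within each study, $\mathrm E[Y^a\mid X,S,A=a]=\mathrm E[Y^a\mid X,S]$ for its two treatments.

**(A3)** *Positivity.* Both treatments in each study have positive conditional probability, and $F$ and $Q$ are mutually absolutely continuous.

**(A4)** *Transportability in mean.* $\mathrm E[Y^a\mid X,S=1]=\mathrm E[Y^a\mid X,S=0]$ for $a=0,2$.

### 3.2 Identification

These conditions imply $g_{1,0}=g_{0,0}$, and we call this function $g_0$. Put $g_1=g_{1,1}$, $g_2=g_{0,2}$ and $\tau=g_2-g_0$. The two identifying functionals of [1] then coincide:
$$
\theta=\int(g_1-g_2)\,dF=\int\{(g_1-g_0)-\tau\}\,dF .
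$$

## 4 ESTIMATION

### 4.1 Nuisance estimates and their errors

We condition on nuisance estimates obtained from separate data. They define a fitted law $\widehat P$, which may depend on $n$. Its components are $\widehat F,\widehat Q$, $\widehat r=d\widehat F/d\widehat Q$, $\widehat e$, the known $e_{1,a}$, outcome means $\widehat g_0,\widehat g_1,\widehat g_2$, and conditional variances $\sigma^2_{s,a}(x)$. The two common arms share the fitted mean $\widehat g_0$. Put $\widehat\tau=\widehat g_2-\widehat g_0$ and $\omega=(1-\widehat e)/\widehat e$. The four errors are
$$
z_p=\frac{\widehat r}{r}-1,\qquad z_e=(1+z_p)\frac{e-\widehat e}{1-\widehat e},\qquad z_g=g_2-\widehat g_2,\qquad z_\tau=\tau-\widehat\tau .
$$

Let $\mathcal P_n$ contain all laws such that:

- $g_{1,0}=g_{0,0}$, and $F$ and $Q$ are equivalent to $\widehat F$;
- each sampling law is within total variation distance $d_n$ of its fitted version;
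- $\|z_i\|_{L^2(F)}\le\varepsilon_i$ for $i\in\{p,e,g,\tau\}$.

The radii depend on $n$. The total variation bound serves only to fix the limiting variance. No smoothness is imposed.

**(C1)** $\widehat F$ has no atoms. The quantities $\zeta$, $1-\zeta$, $e_{1,a}$, $\widehat e$, $1-\widehat e$, $\widehat r$, $1/\widehat r$ and $\sigma^2_{s,a}$ are bounded below by a positive constant.

**(C2)** For each $\eta>0$ there is $\pi>0$ such that, for every $n$, the covariate space can be divided, up to a null set, into cells of $\widehat F$-probability at least $\pi$ on which $\widehat e$ varies by at most $\eta$.

**(C3)** $d_n\to0$, $\max_i\varepsilon_i=o(d_n)$, and $\sqrt n\min(\varepsilon_p,\varepsilon_g,\varepsilon_\tau)\to\infty$.

**(C4)** $\varepsilon_g\min(\varepsilon_p,\varepsilon_e)=o(\varepsilon_\tau)$.

Condition C2 is automatic if $\widehat P$ does not change with $n$ or if $\widehat e$ is constant. Condition C3 allows arbitrarily slow convergence. It also allows $\varepsilon_e=0$, as in an external randomized trial. Condition C4 excludes the case in which $\widehat\tau$ is so accurate that substituting it directly is already rate optimal; Theorem 1(c) covers that case. Throughout, $C$ and the constants in $\asymp$ depend only on the bounds in C1.

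### 4.2 Proposed augmented weighting estimators

For a bounded function $c$ of the covariates, define
$$
\begin{aligned}
\widehat\theta_c={}&\frac1{n_1}\sum_{S_i=1}\Big[\widehat g_1-\widehat g_2+\frac{I(A=1)}{e_{1,1}}(Y-\widehat g_1)-c\,\frac{I(A=0)}{e_{1,0}}(Y-\widehat g_0)\Big]_i\\
&-\frac1{n_0}\sum_{S_i=0}\Big[\widehat r\,\frac{I(A=2)}{\widehat e}(Y-\widehat g_2)-c\,\widehat r\,\frac{I(A=0)}{1-\widehat e}(Y-\widehat g_0)\Big]_i .
\end{aligned}
$$
The estimators of [1] are $\widehat\psi=\widehat\theta_0$ and $\widehat\phi=\widehat\theta_1$. A third choice will be important, namely $\widehat\chi=\widehat\theta_{-\omega}$. It gives an external residual the same weight whichever treatment was received. It is related to the formula that recovers the effect on the treated from experimental and observational data [17].

Define
$$
v_1=\frac{\sigma^2_{1,0}}{\zeta e_{1,0}},\qquad v_0=\frac{\widehat r\,\sigma^2_{0,0}}{(1-\zeta)(1-\widehat e)},\qquad v=v_1+v_0,\qquad V_\Delta=\int v\,d\widehat F,
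$$
$$
V_\Psi=\frac{\operatorname{Var}_{\widehat F}(\widehat g_1-\widehat g_2)}{\zeta}+\int\Big\{\frac{\sigma^2_{1,1}}{\zeta e_{1,1}}+\frac{\widehat r\,\sigma^2_{0,2}}{(1-\zeta)\widehat e}\Big\}d\widehat F .
$$
The quantities $V_\Psi$ and $V_\Delta$ are the influence function variances of [1], evaluated at $\widehat P$.

**Lemma 1.** *Under C1, for every $P\in\mathcal P_n$,*
$$
\theta-\mathrm E\widehat\theta_c=\int\big\{(z_p+\omega z_e)z_g-c\,(z_p-z_e)(z_g-z_\tau)\big\}\,dF,\tag{2}
$$
$$
n\operatorname{Var}\widehat\theta_c=V_\Psi+\int c^2v\,d\widehat F+O\{d_n(1+\|c\|_\infty^2)\}.\tag{3}
$$

Taking $c=0$ and $c=1$ in (3) gives back the variance gap of [1]. Identity (2) does not require small errors, and it shows that:

- every $\widehat\theta_c$ is unbiased if $\widehat r$ and $\widehat e$ are correct;
- $\widehat\psi$ is unbiased if $\widehat g_2$ is correct;
- $\widehat\phi$ is unbiased if $\widehat e$ and $\widehat\tau$ are correct;
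- $\widehat\chi$ is unbiased if $\widehat r$ and $\widehat\tau$ are correct.

In the last case the external treatment model and all outcome means may be wrong. The robustness results of [1] do not cover that configuration.

### 4.3 Asymptotic properties and optimality

The bias depends on the errors only through their second moments. An *error field* is a measurable function $\Sigma(x)$ whose values are positive semidefinite $4\times4$ matrices indexed by $p,e,g,\tau$, with $\int\Sigma_{ii}\,d\widehat F\le\varepsilon_i^2$. For such a field let
$$
m_2=\Sigma_{pg}+\omega\Sigma_{eg},\qquad m_0=\Sigma_{pg}-\Sigma_{eg}-\Sigma_{p\tau}+\Sigma_{e\tau}.
$$
Define
$$
B(c)=\sup_\Sigma\int(m_2-c\,m_0)\,d\widehat F,\qquad
G_n=\inf_c\Big\{\int c^2v\,d\widehat F+nB(c)^2\Big\}.\tag{4}
$$
The minimization is a convex problem that involves only the fitted law and the radii.

**Lemma 2.** *Under C1, the absolute bias of $\widehat\theta_c$ on $\mathcal P_n$ is at most $B(c)$. The infimum in (4) may be restricted to $|c|\le2\max(1,\omega)$. Moreover, with $\rho_n$ as in (1),*
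$$
n\rho_n^2/C\le G_n\le C(1+n\rho_n^2).
$$

We assess an arbitrary estimator $T$ by
$$
R_n(T)=n\Big\{\sup_{\mathcal P_n}(\mathrm ET-\theta)^2+\sup_{\mathcal P_n}\operatorname{Var}T\Big\},\qquad
M_n(T)=n\sup_{\mathcal P_n}\mathrm E(T-\theta)^2 .
$$
Both reduce to the scaled worst-case variance when bias is negligible. Let $R_n^*$ and $M_n^*$ be their infima over all estimators, including those that know $\widehat P$ and the radii.

**Theorem 1.** *Suppose C1–C3 hold, and for parts (a) and (b) also C4.*

**(a) Exact risk.**
$$
R_n^*=\{1+o(1)\}\,(V_\Psi+G_n).
$$
*This value is attained by $\widehat\theta_{c_n}$ whenever $c_n$ is uniformly bounded and minimizes (4) to within $o(1)$.*

**(b) Mean squared error.**
$$
\{1-o(1)\}\,(V_\Psi+0.8\,G_n)\le M_n^*\le R_n^* .
$$
*If $G_n\to0$ or $G_n\to\infty$, then $M_n^*/R_n^*\to1$.*

**(c) Rate.** *The minimax root mean squared error satisfies*
$$
(M_n^*/n)^{1/2}\asymp n^{-1/2}+\min(\rho_n,\varepsilon_\tau).
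$$

### 4.4 Comparing the efficiency of $\widehat\psi$, $\widehat\phi$ and $\widehat\chi$

Problem (4) has a closed-form solution in two important settings.

**Theorem 2.** *Suppose C1–C3 hold.*

**(a) No advantage in learning the effect.** *If $\varepsilon_\tau\ge\varepsilon_g$, then $c=0$ is optimal and*
$$
G_n=n\varepsilon_g^2\,(\varepsilon_p+\varepsilon_e\operatorname{ess\,sup}\omega)^2 .
$$

**(b) Two randomized trials.** *Let $\varepsilon_e=0$, $\alpha=\sqrt n\,\varepsilon_p\varepsilon_g$ and $\beta=\sqrt n\,\varepsilon_p\varepsilon_\tau$. Then*
$$
R_n(\widehat\phi)-R_n(\widehat\psi)=V_\Delta+\beta^2-\alpha^2+o(1).
$$
*The optimal coefficient is constant, as follows.*

| Range | Optimal $c$ | $G_n$ |
|---|---|---|
| $\alpha\le\beta$ | $0$ | $\alpha^2$ |
| $0<\beta(\alpha-\beta)<V_\Delta$ | $\dfrac{\alpha(\alpha-\beta)}{V_\Delta+(\alpha-\beta)^2}$ | $\dfrac{\alpha^2V_\Delta}{V_\Delta+(\alpha-\beta)^2}$ |
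| $\beta(\alpha-\beta)\ge V_\Delta$ | $1$ | $V_\Delta+\beta^2$ |

Condition C4 holds in both settings, so Theorem 1(a) applies. Part (a) gives the exact constant in the usual product rate. In part (b), Theorem 5 of [1] is the limit $\alpha,\beta\to0$, and its ordering reverses once $\alpha^2-\beta^2$ exceeds $V_\Delta$. The common arm receives positive weight whenever the effect is learned more accurately than the mean.

The next result describes the cases in which bias can be made negligible. There are three different efficiency bounds.

**Theorem 3.** *Suppose C1–C3 hold and $\sqrt n\rho_n\to0$.*

**(a)** *If $\sqrt n(\varepsilon_p+\varepsilon_e)\varepsilon_g\to0$, then $M_n^*=V_\Psi+o(1)$, attained by $\widehat\psi$.*

**(b)** *If $\sqrt n\,\varepsilon_p\varepsilon_g\to\infty$, then $M_n^*=V_\Psi+V_\Delta+o(1)$, attained by $\widehat\phi$, while $M_n(\widehat\psi)\to\infty$.*

**(c)** *If $\sqrt n\,\varepsilon_e\varepsilon_g\to\infty$, then*
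$$
M_n^*=V_\Psi+\int\omega^2v\,d\widehat F+o(1),
$$
*attained by $\widehat\chi$, while $M_n(\widehat\psi)\to\infty$ and $M_n(\widehat\phi)\to\infty$.*

### 4.5 Statistical inference

For uniformly bounded $c$, the estimator $\widehat\theta_c$ is a difference of two independent averages of bounded variables, and its scaled variance is bounded away from zero. The Berry–Esseen theorem therefore gives asymptotic normality about its mean, uniformly on $\mathcal P_n$. A Wald interval based on the two sample variances, widened on each side by $B(c)$, has uniform asymptotic coverage. In each case of Theorem 3, the optimal estimator needs no widening.

The optimal coefficient depends on which nuisance model is accurate. This information cannot in general be recovered from the data.

**Proposition 1.** *Suppose C1 holds, $d_n\to0$, and $\varepsilon,\varepsilon_g,\varepsilon_\tau=o(d_n)$. Consider the two classes with $(\varepsilon_p,\varepsilon_e)=(\varepsilon,0)$ and $(\varepsilon_p,\varepsilon_e)=(0,\varepsilon)$. For large $n$, every estimator has worst-case root mean squared error at least $\min(\varepsilon\varepsilon_g,\varepsilon_\tau)/C$ on their union.*

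On each class separately, by contrast, the error can be $O(n^{-1/2}+\varepsilon\varepsilon_\tau)$.

## 5 WORKED EXAMPLES

### 5.1 Two randomized trials

Suppose both trials use equal allocation, $\widehat r=1$, all four variances are equal, and $\widehat g_1-\widehat g_2$ is constant. Then $V_\Psi=V_\Delta=V$. If $\alpha^2=V$ and $\beta\to0$, both estimators of [1] have limiting risk $2V$. The choice $c=1/2$ has limiting risk $3V/2$, and no estimator has a smaller limiting $R_n$.

### 5.2 Observational external data

Let $\varepsilon_e=\varepsilon_g=n^{-1/5}$ and $\varepsilon_p=\varepsilon_\tau=n^{-2/5}$. Here $\varepsilon_\tau=\varepsilon_e\varepsilon_g$, the order of the nuisance remainder for doubly robust learners of conditional effects [18]. Both $\widehat\psi$ and $\widehat\phi$ have worst-case bias of order $n^{-2/5}$. The bias of $\widehat\chi$ is $O(n^{-3/5})$. It is therefore $\sqrt n$-consistent and asymptotically normal, and by Theorem 3(c) its variance is optimal.

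## 6 DISCUSSION

When both transportability conditions hold, the common arms estimate a quantity whose true value is zero. With accurate nuisance estimates, this provides nothing useful. With less accurate ones, it reveals part of their joint error. Participation error moves the common-arm contrast and the comparator estimate in the same direction, whereas treatment-model error moves them in opposite directions. This is why the optimal coefficient can have either sign.

The results have limitations. We assume bounded outcomes, strong overlap for the fitted law, known randomization in the index trial, and separately trained nuisance estimates. The accuracy bounds are inputs, and Proposition 1 shows that some such input is necessary. Theorem 1(a) is exact in every regime it covers. For mean squared error, outside the cases in Theorems 1(b) and 3, we determine the excess over $V_\Psi$ only to within a factor of $1.25$. All results are analytic, and we report no simulation or data analysis.

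## SUPPLEMENT

Integrals without a stated measure are with respect to $\widehat F$. For an error field, put
$$
\kappa=\sqrt n\int m_2,\qquad J=n\int m_0^2/v .
$$
Reversing the signs of the $g$ and $\tau$ coordinates reverses the signs of $m_2$ and $m_0$. Also, $\int|\Sigma_{ij}|\le\varepsilon_i\varepsilon_j$ by the Cauchy–Schwarz inequality.

### S1 Proof of Lemma 1

The definitions give $g_0-\widehat g_0=z_g-z_\tau$ and
$$
\frac{\widehat r\,e}{r\,\widehat e}=1+z_p+\omega z_e,\qquad
\frac{\widehat r\,(1-e)}{r\,(1-\widehat e)}=1+z_p-z_e .
$$
The index average in $\widehat\theta_c$ has expectation $\int\{g_1-\widehat g_2-c(z_g-z_\tau)\}dF$. The external average has expectation
$$
\int\{(1+z_p+\omega z_e)z_g-c(1+z_p-z_e)(z_g-z_\tau)\}\,dF .
$$
Subtracting gives (2).

Under $\widehat P$, the residual terms have conditional mean zero and are supported on different arms. This gives (3) with no remainder. The summands are bounded by $C(1+\|c\|_\infty)$, so the total variation bound gives the remainder under $P$. ∎

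### S2 Proof of Lemma 2

For $P\in\mathcal P_n$, the matrix $(dF/d\widehat F)zz^\top$ is an error field. Identity (2) and sign reversal give the bias bound.

**Bounded coefficients.** Let $D=\{|c|>2\max(1,\omega)\}$. Given $\Sigma$, replace it on $D$ by $zz^\top$, where
$$
z=(\pm\Sigma_{pp}^{1/2},\ \pm\Sigma_{ee}^{1/2},\ \Sigma_{gg}^{1/2},\ 0)
$$
and the two signs are those of $1-c$ and $\omega+c$. The result is an error field. On $D$, its value of $m_2-cm_0$ is
$$
|1-c|(\Sigma_{pp}\Sigma_{gg})^{1/2}+|\omega+c|(\Sigma_{ee}\Sigma_{gg})^{1/2},
$$
which is at least the original $m_2$. Hence setting $c=0$ on $D$ increases neither term of (4).

**Upper bound.** We have
$$
\begin{aligned}
m_2&=\Sigma_{pg}+\omega\Sigma_{eg},\\
m_2-m_0&=(1+\omega)\Sigma_{eg}+\Sigma_{p\tau}-\Sigma_{e\tau},\\
m_2+\omega m_0&=(1+\omega)\Sigma_{pg}-\omega\Sigma_{p\tau}+\omega\Sigma_{e\tau}.
\end{aligned}\tag{5}
$$
Choose
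$$
c^\circ=\begin{cases}0&\text{if }\varepsilon_g\le\varepsilon_\tau,\\ 1&\text{if }\varepsilon_\tau<\varepsilon_g\text{ and }\varepsilon_e\le\varepsilon_p,\\ -\omega&\text{otherwise.}\end{cases}
$$
Every entry $\Sigma_{ij}$ appearing in the corresponding line of (5) has $\varepsilon_i\varepsilon_j\le\rho_n$. Thus $B(c^\circ)\le C\rho_n$, which gives the upper bound on $G_n$.

**Lower bound.** Put $\varepsilon'=\min(\varepsilon_g,\varepsilon_\tau)$ and $\varepsilon''=\min(\varepsilon_p,\varepsilon_e)$. Consider the constant fields $zz^\top$ with
$$
z=(\varepsilon_p,\varepsilon_e,\varepsilon',\varepsilon')\qquad\text{and}\qquad z=(\varepsilon'',\varepsilon'',\varepsilon_g,0).
$$
Both have $m_0=0$. Their values of $m_2$ are $(\varepsilon_p+\omega\varepsilon_e)\varepsilon'$ and $(1+\omega)\varepsilon''\varepsilon_g$. Therefore $B(c)\ge\rho_n/C$ for every $c$. ∎

### S3 Least favorable error fields

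Call a sequence of fields *admissible* if there are constants $K,J_0<\infty$ and $\eta_0>0$ such that
$$
\Sigma_{ii}(x)\le K\varepsilon_i^2,\qquad \int\Sigma_{ii}\le(1-\eta_0)\varepsilon_i^2,\qquad J\le J_0,\qquad \kappa\ge0 .
$$

**Lemma S1.** *Under C1 and C2, for every $\eta>0$ there is an admissible sequence with*
$$
\frac{\kappa^2}{1+J}\ge G_n-\eta(1+G_n).
$$

*Proof.* Take the cells $D_j$ of C2 for a small tolerance $\eta'$, and let $w_j=\int_{D_j}v$. A *block field* is an error field of the form $\Sigma(x)=v(x)\Sigma^j/w_j$ on $D_j$, where the matrices $\Sigma^j$ are constant. Block fields satisfy $\Sigma_{ii}\le(C/\pi)\varepsilon_i^2$.

Put $\mu_j=\sqrt n\int_{D_j}m_0$. As $\Sigma$ ranges over block fields, $(\kappa,\mu)$ ranges over a compact, convex, symmetric set $\mathcal K$. For these fields, $J=\sum_j\mu_j^2/w_j$.

Given real numbers $c_j$, let $c=c^\circ+f$, where $f$ is constant on each cell and is chosen so that $\int_{D_j}cv=c_jw_j$. Since $c^\circ$ varies by at most $C\eta'$ on a cell,
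$$
\int c^2v\le\sum_jc_j^2w_j+C\eta'^2 .
$$

Replace an arbitrary field by the block field with $\Sigma^j=\int_{D_j}\Sigma$. This leaves $\int fm_0$ unchanged. It changes $\int(m_2-c^\circ m_0)$ by at most $C\eta'\rho_n$. Indeed, the coefficients in (5) vary by at most $C\eta'$ on each cell, and each entry involved has $L^1$ norm at most $\rho_n$. For a block field, $\sqrt n\int cm_0=\sum_jc_j\mu_j$. Consequently,
$$
\sqrt{G_n}\le\sqrt{G'}+C\eta'(1+\sqrt n\rho_n),\tag{6}
$$
where
$$
G'=\min_{(c_j)}\Big\{\sum_jc_j^2w_j+\max_{\mathcal K}\Big(\kappa-\sum_jc_j\mu_j\Big)^2\Big\}.
$$

By symmetry of $\mathcal K$, the expression in braces is the supremum of
$$
\sum_jc_j^2w_j+2y\Big(\kappa-\sum_jc_j\mu_j\Big)-y^2
$$
over the convex cone $\{(y,y\kappa,y\mu):y\ge0,\ (\kappa,\mu)\in\mathcal K\}$. This function is concave on the cone, and convex and coercive in $(c_j)$. The finite-dimensional minimax theorem gives
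$$
G'=\sup_{y\ge0,\,\mathcal K}\{2y\kappa-y^2(1+J)\}=\max_{\mathcal K}\frac{\kappa^2}{1+J}.
$$
By Lemma 2, $\sqrt n\rho_n\le C\sqrt{G_n}$. Hence (6) gives $G'\ge G_n-C\eta'(1+G_n)$.

Take a maximizing field with $\kappa\ge0$ and multiply it by $1-\eta_0$. If $J>J_0$, scale it further until $J=J_0$. These steps retain at least the fraction $(1-\eta_0)^2J_0/(1+J_0)$ of $\kappa^2/(1+J)$. It remains to choose $\eta',\eta_0$ small and $J_0$ large. ∎

### S4 Realizing an error field

Fix a field with $\Sigma_{ii}\le K\varepsilon_i^2$. For $u\in\{-1,1\}^4$, put $z(x,u)=\Sigma(x)^{1/2}u$. Averaged over $u$, this vector has mean zero and second moment matrix $\Sigma(x)$. Its coordinates satisfy $|z_i|\le2\sqrt K\varepsilon_i$.

Let $\theta_*=\int(\widehat g_1-\widehat g_2)$, $\lambda=v_1/v$, and
$$
k_X=\frac{\widehat g_1-\widehat g_2-\theta_*}{\zeta V_\Psi},\qquad
k_1=\frac{\sigma^2_{1,1}}{\zeta e_{1,1}V_\Psi},\qquad
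k_2=-\frac{\widehat r\,\sigma^2_{0,2}}{(1-\zeta)\widehat e\,V_\Psi}.
$$
Fix $H$, and let $|h|\le H$, $|t|\le1$ and $h_n=h/\sqrt n$. For a measurable map $u(\cdot)$, write $z=z(x,u(x))$ and define $P^{u}_{h,t}$ as follows.

- The index covariate law is $(1+h_nk_X)\,d\widehat F$.
- Relative to its fitted law, the external $(X,A)$ has density $1+z_p+\omega z_e$ on $A=2$ and $1+z_p-z_e$ on $A=0$.
- The outcome means are
$$
g_1=\widehat g_1+h_nk_1,\qquad g_2=\widehat g_2+h_nk_2+t(z_g-m_2),\qquad g_0=\widehat g_0+t(z_g-z_\tau-\lambda m_0).
$$
- In arm $(s,a)$, the fitted conditional outcome law is multiplied by $1+(g_a-\widehat g_a)(y-\widehat g_a)/\sigma^2_{s,a}$.

For large $n$ all these factors are positive. They define probability laws provided $\int z_p\,d\widehat Q=0$. The two common arms have the same conditional mean. The four nuisance errors of $P^u_{h,t}$ are
$$
\frac{1+z_p}{1+h_nk_X}-1,\qquad \frac{z_e}{1+h_nk_X},\qquad h_nk_2+t(z_g-m_2),\qquad h_nk_2+t(z_\tau-m_2+\lambda m_0).\tag{7}
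$$

Let $\widetilde P_{h,t}$ be the law whose density is the average of these densities over the 16 constant choices of $u$. It has the same index covariate law, and its external $(X,A)$ law is the fitted one. Its outcome laws are tilts of the same form, with the following mean shifts:

| Arm $(s,a)$ | $(1,1)$ | $(0,2)$ | $(1,0)$ | $(0,0)$ |
|---|---|---|---|---|
| Shift | $h_nk_1$ | $h_nk_2$ | $-t\lambda m_0$ | $t(1-\lambda)m_0$ |

To verify the external entries, note that the averages over $u$ of $(z_p+\omega z_e)z_g$ and $(z_p-z_e)(z_g-z_\tau)$ are $m_2$ and $m_0$. Associate with this law the target
$$
\widetilde\theta_{h,t}=\int\{\widehat g_1-\widehat g_2+h_n(k_1-k_2)+tm_2\}(1+h_nk_X)\,d\widehat F .
$$
Since $\|m_2\|_\infty\to0$, we have, uniformly in $h$ and $t$,
$$
\sqrt n(\widetilde\theta_{h,t}-\theta_*)=h+t\kappa+o(1).\tag{8}
$$

**Lemma S2.** *For each fixed large $n$ there are maps $u_N$, $N\ge1$, with $\int z_p(x,u_N(x))\,d\widehat Q=0$ and the following limits as $N\to\infty$:*

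1. *$\int z_i(x,u_N(x))^2\,d\widehat F\to\int\Sigma_{ii}$ for each $i$;*
2. *$\theta(P^{u_N}_{h,t})\to\widetilde\theta_{h,t}$;*
3. *for every statistic $T$ with a finite second moment under $\widehat P$, its first two moments under $P^{u_N}_{h,t}$ converge to those under $\widetilde P_{h,t}$.*

*Proof.* We use Lyapunov's theorem in the following form [15]. Given finitely many integrable functions on a nonatomic probability space, there is a partition into 16 sets, each carrying $1/16$ of the integral of every function.

Apply this to the 16 functions $z_p(\cdot,u)/\widehat r$ and the first $N$ members of a dense sequence in $L^1(\widehat F)$. Label the sets by $u$ to define $u_N$. The normalization is then exact, and $I(u_N=u)\to1/16$ in the weak-star topology of $L^\infty(\widehat F)$. This proves the first two limits.

It also shows that the single-observation densities converge weak-star to their averages over $u$. The sample densities are bounded uniformly in $N$, and their integrals against products of integrable functions converge. Such products span a dense subspace of $L^1$, so the sample densities converge weak-star too. Testing against $T$ and $T^2$ proves the third limit. ∎

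Now suppose C3 and C4 hold and the fields are admissible. We check that $P^{u_N}_{h,t}\in\mathcal P_n$ for large $n$ and then large $N$.

First, $\|m_2\|_\infty\le CK(\varepsilon_p+\varepsilon_e)\varepsilon_g=o(\varepsilon_g)$. Second, $\|m_0\|_2\le C(J_0/n)^{1/2}=o(\varepsilon_\tau)$. Third, (5) gives $|m_2-c^\circ m_0|\le CK\rho_n$, and C3 and C4 give $\rho_n=o(\varepsilon_\tau)$. Hence $\|m_2\|_2=o(\varepsilon_\tau)$. Finally, $h_n$ is negligible relative to $\varepsilon_p,\varepsilon_g,\varepsilon_\tau$.

The slack $\eta_0$ therefore absorbs all the corrections in (7). The total variation distances are $O(\max_i\varepsilon_i)=o(d_n)$. This proves membership.

An estimator of finite risk has a finite second moment under $\widehat P\in\mathcal P_n$. By Lemma S2, **its worst-case bias, variance and mean squared error on $\mathcal P_n$ also bound those for estimating $\widetilde\theta_{h,t}$ under $\widetilde P_{h,t}$.**

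### S5 Lower bounds and proof of Theorem 1

Let $L(J)$ be the minimax squared-error risk for estimating $t\in[-1,1]$ from one observation of $\mathcal N(t\sqrt J,1)$. We use the following facts about the bounded normal mean [19]. The function $L$ is continuous and nonincreasing, with
$$
L(0)=1,\qquad L(J)\ge\frac{0.8}{1+J},\qquad JL(J)\to1\ \text{ as }J\to\infty .
$$

**Lemma S3.** *Under C1, C3 and C4, every admissible sequence satisfies*
$$
R_n^*\ge\{1-o(1)\}\Big(V_\Psi+\frac{\kappa^2}{1+J}\Big),\qquad
M_n^*\ge\{1-o(1)\}\{V_\Psi+\kappa^2L(J)\}.
$$

*Proof.* Consider the family $\widetilde P_{h,t}$. The score for $t$ has conditional mean zero given $(X,S,A)$ and is supported on $A=0$. On those arms, the score for $h$ does not involve $Y$. The two scores are therefore orthogonal.

At the origin, the sample information for $h$ is $1/V_\Psi$, by the definitions of $k_X,k_1,k_2$. The sample information for $t$ is
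$$
n\int\Big\{\frac{\lambda^2m_0^2}{v_1}+\frac{(1-\lambda)^2m_0^2}{v_0}\Big\}=J .
$$
All single-observation density ratios tend uniformly to one. Hence the same expressions hold throughout the parameter rectangle, up to factors $1+o(1)$.

*The bound for $R_n^*$.* Let $T$ have finite risk. Put $b=\sqrt n\sup_{\mathcal P_n}|\mathrm ET-\theta|$ and $\ell(h,t)=\sqrt n(\mathrm E_{\widetilde P_{h,t}}T-\theta_*)$. The function $\ell$ is a polynomial. By (8),
$$
|\ell(h,t)-h-t\kappa|\le b',\qquad b'=b+o(1).
$$
The Cramér–Rao inequality gives
$$
n\operatorname{Var}_{\widetilde P_{h,t}}T\ge\{1-o(1)\}\big\{V_\Psi(\partial_h\ell)^2+(\partial_t\ell)^2/J\big\}.
$$
The averages of $\partial_h\ell$ and $\partial_t\ell$ over the rectangle are at least $1-b'/H$ and $\kappa-b'$. By Jensen's inequality,
$$
R_n(T)\ge b^2+\{1-o(1)\}\big\{V_\Psi(1-b'/H)_+^2+(\kappa-b')_+^2/J\big\}.
$$
If $J=0$, then $\ell$ does not depend on $t$, so $b'\ge\kappa$ and the last term is omitted. In either case,
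$$
b'^2+(\kappa-b')_+^2/J\ge\kappa^2/(1+J).
$$
Also $(1-b'/H)_+^2\ge1-2b'/H$ and $b^2\le R_n(T)$. Since $V_\Psi$ is bounded above and away from zero, letting $n\to\infty$ and then $H\to\infty$ proves the first bound.

*The bound for $M_n^*$.* Pass to a subsequence along which $V_\Psi\to V$, $J\to J_\infty$, and $\kappa$ converges in $[0,\infty]$. The individual scores tend uniformly to zero. A second-order expansion of the log likelihood and the Lindeberg theorem show that the experiments converge to independent observations
$$
\mathcal N(h,V)\qquad\text{and}\qquad\mathcal N(t\sqrt{J_\infty},1).
$$
Bayes risks for finitely supported priors in the limit experiment are asymptotic lower bounds [20, Chapters 8–9].

If $\kappa$ has a finite limit $\kappa_\infty$, take independent priors for $h$ and $t$. The Bayes risk for $h+t\kappa_\infty$ is the sum of the two component risks. Optimizing the priors and letting $H\to\infty$ gives $V+\kappa_\infty^2L(J_\infty)$.

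If $\kappa\to\infty$, set $h=0$ and divide the target by $\kappa$. This gives $\liminf M_n^*/\kappa^2\ge L(J_\infty)>0$, and $V_\Psi$ is negligible. Every subsequence has a further subsequence of one of these two kinds. ∎

**Proof of Theorem 1(a).** Lemmas 1 and 2 give $R_n(\widehat\theta_{c_n})\le V_\Psi+G_n+o(1)$. Lemmas S1 and S3 give the matching lower bound, since $\eta$ is arbitrary. ∎

**Proof of Theorem 1(b).** The upper bound is immediate. The lower bound follows from Lemmas S1 and S3 and $L(J)\ge0.8/(1+J)$. Together they settle the case $G_n\to0$.

Suppose $G_n\to\infty$. The fields of Lemma S1 then satisfy $\kappa^2/(1+J)\ge(1-2\eta)G_n$ for large $n$. For a uniformly bounded near-minimizer $c_n$,
$$
\kappa\le\sqrt nB(c_n)+\sqrt n\int c_nm_0\le\sqrt{G_n+1}+C\sqrt{J_0}.
$$
Thus $1+J\le\{1+o(1)\}/(1-2\eta)$. For small $\eta$, this gives $J\le3\eta$ eventually. Lemma S3 now yields
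$$
\liminf M_n^*/G_n\ge(1-2\eta)L(3\eta).
$$
Let $\eta\to0$. ∎

**Proof of Theorem 1(c).** The estimator $\widehat\theta_{c^\circ}$ has error $O(n^{-1/2}+\rho_n)$. The estimator
$$
\frac1{n_1}\sum_{S_i=1}\Big[\frac{I(A=1)Y}{e_{1,1}}-\frac{I(A=0)Y}{e_{1,0}}-\widehat\tau\Big]_i
$$
has error $O(n^{-1/2}+\varepsilon_\tau)$. This proves the upper bound.

For the lower bound, take any sequence $a_n\to0$ with $\min(\varepsilon_p,\varepsilon_e)\le a_n\le1$. Reduce $\varepsilon_g$, if necessary, until $\varepsilon_g\min(\varepsilon_p,\varepsilon_e)\le a_n\varepsilon_\tau$. The smaller class satisfies C3 and C4, and its value of (1) is at least $\min(\rho_n,a_n\varepsilon_\tau)$. By part (b) and Lemma 2, for large $n$,
$$
(M_n^*/n)^{1/2}\ge a_n\{n^{-1/2}+\min(\rho_n,\varepsilon_\tau)\}/C .
$$
The sequence $a_n$ may tend to zero arbitrarily slowly. Hence the ratio of the two sides in part (c) cannot tend to zero along any subsequence. ∎

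### S6 Proofs of the remaining results

We will use the following observation. Let $z$ be a constant vector with $|z_i|\le\varepsilon_i$. Give it one sign on a set of $\widehat Q$-probability $1/2$ and the opposite sign elsewhere. Keeping $F=\widehat F$ and tilting as in S4, without the terms $m_2$ and $m_0$, produces a member of $\mathcal P_n$ with errors $\pm z$. Its bias is given exactly by (2).

**Proof of Theorem 2(a).** In any field, replace the $\tau$ coordinate by a copy of the $g$ coordinate. This is allowed because $\varepsilon_\tau\ge\varepsilon_g$. It preserves $m_2$ and makes $m_0=0$. Thus $B(c)\ge B(0)$ for every $c$.

The Cauchy–Schwarz inequality gives $B(0)\le\varepsilon_g(\varepsilon_p+\varepsilon_e\operatorname{ess\,sup}\omega)$. Equality is approached by rank-one fields concentrated where $\omega$ is close to its essential supremum. ∎

**Proof of Theorem 2(b).** Here $m_2-cm_0=(1-c)\Sigma_{pg}+c\Sigma_{p\tau}$. Put $\bar c=\int cv/V_\Delta$. The fields $vzz^\top/V_\Delta$ with $z=(\varepsilon_p,0,\pm\varepsilon_g,\pm\varepsilon_\tau)$ show that
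$$
\sqrt nB(c)\ge|1-\bar c|\,\alpha+|\bar c|\,\beta ,
$$
and equality holds for constant $c$. Also $\int c^2v\ge\bar c^2V_\Delta$. It follows that
$$
G_n=\min_{0\le c\le1}\big[c^2V_\Delta+\{(1-c)\alpha+c\beta\}^2\big].
$$
Minimizing this quadratic gives the table.

The observation above, with $z=(\varepsilon_p,0,\varepsilon_g,\varepsilon_\tau)$, shows that the scaled biases $\alpha$ for $\widehat\psi$ and $\beta$ for $\widehat\phi$ are attained. Equation (3) then gives the difference in risks. ∎

**Proof of Theorem 3.** Condition C4 follows from $\sqrt n\rho_n\to0$ and C3. In part (a), $G_n\le nB(0)^2\to0$, so Theorem 1(b) applies.

In parts (b) and (c), the assumptions force $c^\circ=1$ and $c^\circ=-\omega$, respectively, for large $n$. The upper bounds follow from (3) and $B(c^\circ)\le C\rho_n$.

For the lower bounds, fix $s>0$ and take the rank-one fields generated by
$$
z=\Big(\frac{\varepsilon_p}2,\,0,\,\frac{2sv}{\sqrt n\,\varepsilon_p},\,0\Big)\quad\text{in (b)},\qquad
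z=\Big(0,\,\frac{\varepsilon_e}2,\,\frac{2s\omega v}{\sqrt n\,\varepsilon_e},\,0\Big)\quad\text{in (c)}.
$$
Their third coordinates are $o(\varepsilon_g)$, so they are admissible for large $n$. They have $\kappa=sW$ and $J=s^2W$, where $W=V_\Delta$ in (b) and $W=\int\omega^2v$ in (c). Lemma S3 gives
$$
M_n^*\ge\{1-o(1)\}\{V_\Psi+W\,JL(J)\}.
$$
Letting $s\to\infty$ proves both lower bounds.

Finally, the errors $\pm(\varepsilon_p,0,\varepsilon_g,0)$ give $\widehat\psi$ absolute bias $\varepsilon_p\varepsilon_g$. The errors $\pm(0,\varepsilon_e,\varepsilon_g,0)$ give $\widehat\theta_c$ absolute bias $\varepsilon_e\varepsilon_g\int(\omega+c)$ for $c=0,1$. These yield the stated divergences. ∎

**Proof of Proposition 1.** Let $m=\eta\min(\varepsilon\varepsilon_g,\varepsilon_\tau)$, where $\eta>0$ is a small constant. Apply S4 with $h=0$ and $t=1$ to the constant rank-one fields generated by
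$$
(\varepsilon/2,\,0,\,2m/\varepsilon,\,0)\qquad\text{and}\qquad(0,\,-\varepsilon/2,\,2m/\varepsilon,\,0).
$$
Both have $m_0=m$, while $m_2=m$ for the first and $m_2=-\omega m$ for the second. By (7), for small enough $\eta$ the resulting laws lie in the first and second classes, respectively.

At $h=0$, the averaged law depends on the field only through $m_0$. The two averaged laws are therefore identical. Their targets differ by $m\int(1+\omega)\ge m$, so any estimator has root mean squared error at least $m/2$ for one of them. Lemma S2 transfers this bound to the union of the two classes. ∎

## REFERENCES

1. Ung, L., Wang, G., Haneuse, S., Hernandez-Diaz, S., Hernán, M. A. & Dahabreh, I. J. Constructing external comparator groups via transportability in mean or in effect measure. arXiv:2604.19977 (2026).
2. Balakrishnan, S., Kennedy, E. H. & Wasserman, L. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116 (2023).
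3. Jin, J. & Syrgkanis, V. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264 (2024).
4. Liu, L., Mukherjee, R. & Robins, J. M. On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391 (2026).
5. Gu, Y., Yin, Q., Cai, T. & Fan, J. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368 (2026).
6. Zeng, Z., Kennedy, E. H., Bodnar, L. M. & Naimi, A. I. Efficient generalization and transportation. arXiv:2302.00092 (2023).
7. Li, X., Miao, W., Lu, F. & Zhou, X.-H. Improving efficiency of inference in clinical trials with external control data. *Biometrics* **79**, 394–403 (2023).
8. Xu, Z., Shojaie, A. & Witten, D. Efficient borrowing from external data under exchangeability of conditional functionals. arXiv:2612.41554 (2026).
9. Armstrong, T. B., Kline, P. & Sun, L. Adapting to misspecification. arXiv:2305.14265 (2023).
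10. Functional minimax adaptation for robust augmentation of randomized trials with external controls. arXiv:2612.21641 (2026).
11. Donoho, D. L. Statistical estimation and optimal recovery. *Annals of Statistics* **22**, 238–270 (1994).
12. Low, M. G. Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics* **23**, 824–835 (1995).
13. Armstrong, T. B. & Kolesár, M. Sensitivity analysis using approximate moment condition models. *Quantitative Economics* **12**, 77–108 (2021).
14. Robins, J. M. & Ritov, Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* **16**, 285–319 (1997).
15. Dvoretzky, A., Wald, A. & Wolfowitz, J. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics* **1**, 59–74 (1951).
16. Chernozhukov, V., Cinelli, C., Newey, W., Sharma, A. & Syrgkanis, V. Long story short: omitted variable bias in causal machine learning. arXiv:2112.13398 (2021).
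17. Shpitser, I. & Pearl, J. Effects of treatment on the treated: identification and generalization. *Proceedings of the 25th Conference on Uncertainty in Artificial Intelligence* (2009).
18. Kennedy, E. H. Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics* **17**, 3008–3049 (2023).
19. Donoho, D. L., Liu, R. C. & MacGibbon, B. Minimax risk over hyperrectangles, and implications. *Annals of Statistics* **18**, 1416–1437 (1990).
20. van der Vaart, A. W. *Asymptotic Statistics* (Cambridge University Press, 1998).
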